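# The Price of Learning the Linear Quadratic Regulator without a Stabilizing Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees for reinforcement learning (RL) on the Linear Quadratic Regulator (LQR) assume that a stabilizing controller is given. We determine the cost of removing this assumption when the learner has one trajectory and no resets. Let $m$ be the number of inputs, and let $\kappa$ bound the norms of the system matrices and of the Riccati solution. We prove that the smallest peak state that a deterministic controller can guarantee against unit disturbances is
$$\exp\big(\Theta(m\log^2\kappa)\big).$$
The upper bound does not depend on the state dimension. It requires only stabilizability, is attained by a polynomial-time least-squares method, and extends to output feedback. For randomized learners under standard Gaussian noise we prove a lower bound of $\exp(\Omega(m\log\kappa+\log^2\kappa))$. In particular, even with one input, no RL algorithm solves LQR from scratch at polynomial cost.

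## 1 Introduction

LQR is the standard test case for the theory of RL in continuous control. Tu and Recht [1] gave a finite-time analysis of temporal difference learning for a stabilizing policy. They observed that policy iteration needs a suitable initial controller, and they asked for end-to-end guarantees and for lower bounds that apply to every algorithm. For a learner that is given a stabilizing controller, these questions have largely been answered [2–5], and the cost of learning is polynomial in the problem parameters.

Without such a controller, the state grows while the learner collects data. Chen and Hazan [6] showed that this growth can be exponential in the state dimension $n$. Their hard systems have as many inputs as states, whereas many physical plants have few inputs and a very large number of states. Their result therefore leaves open which parameter makes learning expensive.

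We show that the relevant parameters are the number of inputs $m$ and the cost $\kappa$ of controlling the system when it is known. After $O(m\kappa\log\kappa)$ steps, our controller holds a stabilizing gain, and the state never exceeds $\exp(O(m\log^2\kappa))$ times the noise level (Theorem 4.1). Neither bound involves $n$, the number of unstable modes, or a spectral gap. No deterministic controller improves the exponent by more than a constant factor (Theorem 4.2).

We also treat the Gaussian model of [1], allowing randomized algorithms (Theorem 4.6). There our bounds on the exponent match in $\kappa$ for each fixed $m$, and in $m$ for each fixed large $\kappa$. When both grow, they differ by a factor of order $\min\{m,\log\kappa\}$.

The two logarithms have different sources. There are about $\log\kappa$ time scales at which a system can be unstable. At each scale, the learner must probe $m$ inputs, and each probe must exceed the previous one by a factor polynomial in $\kappa$. The lower bound shows that these factors multiply, because the inputs that cancel the instability at one scale excite a slower instability that has not yet become visible.

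### 1.1 Related Work

Learning LQR without a stabilizing gain is studied in [6–9]. The closest work is that of Chen and Hazan [6], whose upper bound requires controllability and is exponential in the dimension. We borrow their geometrically growing probes. The $m\log\kappa$ term of our Gaussian lower bound is their random matrix argument.

Hu, Wierman and Qu [10] and Zhang, Nakahira and Qu [11] obtain transients exponential in the number of unstable eigenvalues, under spectral assumptions. Such bounds can be better than ours when there are many inputs and few unstable modes. However, a single-input system can have $\kappa^{\Omega(1)}$ unstable eigenvalues, and our bound is then still quasi-polynomial. Tsiamis et al. [12] and Zeng et al. [13] construct underactuated systems that are exponentially hard to stabilize from data. To our knowledge, no earlier work gives a dimension-free upper bound for all stabilizable systems, or a single-input lower bound that is superpolynomial in the Riccati solution.

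Raising the discount factor in stages is due to Lamperski [14] and to Perdomo, Umenberger and Simchowitz [15]. Here the number of stages enters the exponent, so we must reduce it to $O(\log\kappa)$. Optimizing over combinations of recorded trajectories follows [16, 17], and switching between parameter guesses is classical [18]. Our lower bound uses the lossless filter sections described in [19] and an inequality of Remez type [20], which we prove in the form needed.

## 2 A Stabilizing Gain from a Short Impulse Response

This section shows how to compute a good gain without estimating the state-transition matrix. Norms are Euclidean or operator norms, and $C,c>0$ are universal constants that may change from line to line.

For the noiseless system $x_{t+1}=Ax_t+Bu_t$, define $P_\star$ by
$$x_0^\top P_\star x_0=\inf_{u}\sum_{t\ge0}\big(\|x_t\|^2+\|u_t\|^2\big).$$
For $\kappa\ge2$, let $\mathcal S(m,\kappa)$ be the set of pairs $(A,B)$ with $m$ inputs, any state dimension, and $\|A\|,\|B\|,\|P_\star\|\le\kappa$. Every stabilizable pair belongs to such a set.

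Let $K_\star$ be the optimal gain and $L_\star=A+BK_\star$. Completing the square in the Bellman equation gives
$$\|u-K_\star x\|^2\le\|x\|^2+\|u\|^2+\|Ax+Bu\|_{P_\star}^2-\|x\|_{P_\star}^2,\tag{2.1}$$
with equality at $u=K_\star x$. Since $I\preceq P_\star\preceq\kappa I$, it follows that
$$\|K_\star\|\le\sqrt\kappa,\qquad \|L_\star^t\|\le\sqrt\kappa\,e^{-t/(2\kappa)}.\tag{2.2}$$
Multiplying trajectories by $\gamma^t$ shows that $(\gamma A,\gamma B)\in\mathcal S(m,\kappa)$ for $0<\gamma\le1$. These facts, and all our upper bound arguments for bounded noise, hold without change when the state lies in a Hilbert space.

We first show that stability can be certified from the response to the input channel alone.

**Lemma 2.1.** Let $(A,B)\in\mathcal S(m,\kappa)$, $\|K\|\le\kappa$ and $L=A+BK$. Suppose that matrices $X_0=0,X_1,X_2,\dots$ satisfy $\sum_t\|X_t\|\le M$ with $M\ge1$, and that the residuals $D_t=X_{t+1}-LX_t-\mathbf 1_{t=0}B$ satisfy $\sum_t\|D_t\|\le\kappa^{-7}$. Then $\sum_t\|L^t\|\le\kappa^7M$.

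*Proof.* We use formal power series, with $\|\cdot\|_1$ the sum of the norms of the coefficients. Put $X=\sum X_tz^t$, $D=\sum D_tz^t$, $\Phi=(I-zL)^{-1}$, $\Phi_\star=(I-zL_\star)^{-1}$ and $\Delta=K-K_\star$. Then $X=z\Phi B+z\Phi D$ and $\Phi-\Phi_\star=z\Phi B\Delta\Phi_\star$. Eliminating $z\Phi B$ gives
$$\Phi\,(I+zD\Delta\Phi_\star)=(I+X\Delta)\Phi_\star .$$
By (2.2), $\|\Delta\|\le2\kappa$ and $\|\Phi_\star\|_1\le3\kappa^{3/2}$, so $\|D\Delta\Phi_\star\|_1\le1/2$. A Neumann series yields $\|\Phi\|_1\le18\kappa^{5/2}M\le\kappa^7M$. ∎

We now describe the synthesis procedure. For a large universal constant $a$, set
$$\varepsilon=\kappa^{-a},\qquad H=\lceil2\kappa\log(1/\varepsilon)\rceil,\qquad\Gamma=H\kappa^9 .$$
To a rate $\mu\ge1/(2\kappa)$ we associate the discount and horizon
$$\gamma=e^{1/(2\kappa)-\mu}\le1,\qquad h=\lceil\log(1/\varepsilon)/\mu\rceil\le H.\tag{2.3}$$

The procedure receives a gain $K$ and matrices $M_0,\dots,M_h$. Put $\mathbf M=[M_0,\dots,M_{h-1}]$ and $\mathbf M_+=[M_1,\dots,M_h]$. Given $v\in\mathbb R^m$, minimize
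$$\mathcal L=\sum_{t=1}^H\big(\|x_t\|^2+\|u_t\|^2+\varepsilon\|c_t\|^2\big)+\frac1\varepsilon\sum_{t=0}^H\|r_t\|^2$$
over $c_1,\dots,c_H\in\mathbb R^{mh}$ and $u_1,\dots,u_H\in\mathbb R^m$, where $c_0=c_{H+1}=0$, $u_0=v$, and
$$x_t=\mathbf Mc_t,\qquad r_t=x_{t+1}-\gamma\big(\mathbf M_+c_t+M_0(u_t-Kx_t)\big).$$
The minimizer is unique and linear in $v$, so we can write $x_t=X_tv$ and $u_t=U_tv$. With $\mathbf X=[X_1,\dots,X_H]$ and $\mathbf U=[U_1,\dots,U_H]$, the output is the ridge regression
$$K'=\mathbf U(\mathbf X^\top\mathbf X+\varepsilon^{1/4}I)^{-1}\mathbf X^\top .$$

**Theorem 2.2.** Let $(A,B)\in\mathcal S(m,\kappa)$, $\|K\|\le\kappa$ and $L=A+BK$. If $\|M_i-L^iB\|\le\varepsilon$ for $0\le i\le h$, then
$$\|K'\|\le\kappa,\qquad\sum_{t\ge0}\gamma^t\|(A+BK')^t\|\le\Gamma .$$

The conclusion does not depend on how fast $L^t$ grows. This will keep the constants from compounding across stages.

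*Proof.* Write $y\lesssim z$ if $y\le H^Cz$ for a constant $C$ independent of $a$. Since $\kappa\le H\le3a\kappa^2$, any finite list of requirements of the form $H^C\varepsilon^c\le1$ holds for all $\kappa\ge2$ once $a$ is large.

Fix a unit vector $v$. Let $\bar P$ and $\bar K$ be the optimal cost matrix and gain of $(\gamma A,\gamma B)$. For any choice of the variables, let $d_t=x_{t+1}-\gamma(Ax_t+Bu_t)$. Then
$$\|d_t-r_t\|=\gamma\big\|(\mathbf M_+-L\mathbf M)c_t+(M_0-B)(u_t-Kx_t)\big\|\lesssim\varepsilon(\|c_t\|+\|x_t\|+\|u_t\|).\tag{2.4}$$

*The data represent the optimal trajectory.* Let $(\bar x_t,\bar u_t)$ be the trajectory of $(\gamma A,\gamma B)$ with $\bar x_0=0$, $\bar u_0=v$ and $\bar u_t=\bar K\bar x_t$ for $t\ge1$. By (2.2), its entries have norm $\lesssim1$, and $\|\bar x_{H+1}\|\lesssim\varepsilon$. We expand it using the undiscounted optimal gain:
$$\bar x_t=\sum_{i<t}(\gamma L_\star)^i\gamma B\,(\bar u_{t-1-i}-K_\star\bar x_{t-1-i}).$$
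Since $\|(\gamma L_\star)^i\|\le\sqrt\kappa e^{-\mu i}$, the terms with $i\ge h$ contribute $\lesssim\varepsilon$. For $i<h$, the identity
$$L_\star^iB=L^iB+\sum_{k<i}L^kB\,(K_\star-K)L_\star^{i-1-k}B$$
expresses $L_\star^iB$ through $B,\dots,L^{h-1}B$ with coefficients of norm $\lesssim1$. Hence there are vectors $\bar c_t$ with $\|\bar c_t\|\lesssim1$ and $\|\mathbf M\bar c_t-\bar x_t\|\lesssim\varepsilon$. By (2.4), the choice $(\bar c,\bar u)$ has $\|r_t\|\lesssim\varepsilon$. Therefore
$$\min\mathcal L\le\|\gamma Bv\|_{\bar P}^2+H^C\varepsilon\le\kappa^4.\tag{2.5}$$

*The minimizer is nearly a feedback trajectory.* By (2.5), the minimizer has $\|x_t\|,\|u_t\|\le\kappa^2$, $\|c_t\|\lesssim\varepsilon^{-1/2}$ and $\|r_t\|\lesssim\varepsilon^{1/2}$. Thus $\|d_t\|\lesssim\varepsilon^{1/2}$ by (2.4). Sum (2.1) for the discounted pair over $1\le t\le H$. Using $x_{H+1}=0$, $x_1=\gamma Bv+d_0$ and (2.5),
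$$\sum_{t=1}^H\|u_t-\bar Kx_t\|^2\le\min\mathcal L-\|x_1\|_{\bar P}^2+H^C\varepsilon^{1/2}\lesssim\varepsilon^{1/2}.$$
As $v$ was arbitrary, $E=\mathbf U-\bar K\mathbf X$ satisfies $\|E\|\lesssim\varepsilon^{1/4}$. In particular $\|E\|\le\delta:=\varepsilon^{1/8}$.

*The regression recovers a gain.* The singular value decomposition of $\mathbf X$ gives
$$\|K'\|\le\|\bar K\|+\frac{\|E\|}{2\delta}\le\kappa,\qquad\|\mathbf U-K'\mathbf X\|\le\frac{\delta\|\bar K\|}2+\|E\|\le\kappa\delta .$$
Apply Lemma 2.1 to $(\gamma A,\gamma B)$, the gain $K'$, and the matrices $X_t$ extended by zero. The residuals satisfy $D_0v=d_0$ and $D_tv=d_t+\gamma B(U_t-K'X_t)v$ for $1\le t\le H$. Hence $\sum\|D_t\|\lesssim\varepsilon^{1/8}$, so this sum is at most $\kappa^{-7}$. The claim follows with $M=H\kappa^2$. ∎

## 3 Linear Systems with Hidden Unstable Modes

We next construct the systems used in the lower bounds. Fix integers $m,J\ge1$ and put
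$$g=112\,mJ,\qquad N_j=2^j,\qquad D_j=gN_j,\qquad\rho=e^{-1/(16N_J)},\qquad T=2(J+1)D_J .$$
Let $\Theta=\{\theta\in[0,2\pi):|\sin\theta|\ge1/400\}$. The state has three parts.

1. A *delay line* $q^1,\dots,q^{D_J}\in\mathbb R^m$, with $q^1_{t+1}=u_t$ and $q^{k+1}_{t+1}=\rho q^k_t$.

2. A *filter* $f^1,\dots,f^{2D_J}\in\mathbb R$, specified by unit vectors $\omega_k\in\mathbb R^m$. With $v^0_t=u_t$,
$$f^k_{t+1}=\omega_k^\top v^{k-1}_t,\qquad v^k_t=(I-\omega_k\omega_k^\top)v^{k-1}_t+\rho f^k_t\,\omega_k .$$

3. *Blocks* $j=0,\dots,J$, specified by phases $\theta_j\in\Theta$. The *poles* of block $j$ are the $N_j$ solutions of $p^{N_j}=e^{1+i\theta_j}$. Each pole has a state $s^p\in\mathbb C\cong\mathbb R^2$ with $s^p_{t+1}=p\,s^p_t+y^j_t$.

Block $0$ has $\theta_0=\pi/2$, and $y^0_t$ is the first coordinate of $u_t$ multiplied by a number $\eta\in(0,1]$. For $j\ge1$,
$$y^j_t=\beta_j^\top q^{D_j}_t+\alpha_j^\top v^{2D_j}_t,$$
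where $\beta_j\in\mathbb R^m$ is a unit vector and $\alpha_j\in\mathbb C^m$ has $\|\alpha_j\|\le2$.

Each filter section satisfies $|f^k_{t+1}|^2+\|v^k_t\|^2=\rho^2|f^k_t|^2+\|v^{k-1}_t\|^2$. Hence, with $\varphi=(q,f)$,
$$\varphi_{t+1}=F\varphi_t+Gu_t,\qquad y^j_t=C_j\varphi_t+E_ju_t,\tag{3.1}$$
where $\|F\|\le\rho$, $\|G\|\le\sqrt2$, $\|C_j\|\le3$ and $\|E_j\|\le2$. Note that $1/(1-\rho)\le17N_J$. The *gain* of a pole $p$ of block $j$ is the row vector $h_p=E_j+C_j(pI-F)^{-1}G$.

We first check that these systems are cheap to control when they are known.

**Proposition 3.1.** If $\|h_p\|\ge e^{-700J}$ for every pole $p$, then the system belongs to $\mathcal S(m,e^{CJ})$.

*Proof.* There are fewer than $2N_J$ poles, so (3.1) bounds $\|A\|$ and $\|B\|$. Fix an initial state of norm one. For a pole of block $j$, let $c_p=C_j(pI-F)^{-1}$ and $\sigma^p=s^p+c_p\varphi$. Then $\|c_p\|\le3N_J$ and
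$$\sigma^p_{t+1}=p\,\sigma^p_t+h_pu_t .$$
Let $U(z)=\sum_tu_tz^t$ be the Lagrange interpolant that takes the value $-p\,\sigma^p_0h_p^*/\|h_p\|^2$ at each node $1/p$, and the conjugate value at $1/\bar p$. Its coefficients are real, and its degree is less than $4N_J$.

The nodes are the zeros of
$$Q(z)=\prod_{j=0}^J(1-e^{1+i\theta_j}z^{N_j})(1-e^{1-i\theta_j}z^{N_j}).$$
Consider a node $z_0$ of block $j$. The vanishing factor has derivative of modulus at least $N_j$ there, and its partner has modulus $2|\sin\theta_j|\ge1/200$. A factor with index $k\ne j$ has modulus at least $|1-e^{1-N_k/N_j}|\ge1/2$. On the unit circle, $|Q|\le4^{2J+2}$ and $|z-z_0|\ge1/(2N_j)$. Thus each Lagrange polynomial $Q(z)/(Q'(z_0)(z-z_0))$ is bounded by $e^{CJ}$ on that circle, and $\sum_t\|u_t\|\le e^{CJ}$.

Under this input, $\sigma^p_t=0$ for $t\ge4N_J$. Solving the recursion backwards gives $|\sigma^p_t|\le\|h_p\|\sum_k\|u_k\|\le e^{CJ}$ for all $t$. By (3.1), $\sum_t\|\varphi_t\|\le e^{CJ}$. Since $s^p=\sigma^p-c_p\varphi$, the total cost is at most $e^{CJ}$. ∎

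The hypothesis can be met however the filter is chosen. This is where the factor $m$ enters: $k$ sections attenuate a typical direction only as much as a delay of order $k/m$.

**Lemma 3.2.** For any $j\ge1$ and any $\theta_j,\beta_j,\omega_1,\dots,\omega_{2D_j}$, there is an $\alpha_j$ with $\|\alpha_j\|\le2$ such that every pole of block $j$ has $\|h_p\|\ge e^{-700J}$.

*Proof.* We have $h_p=\alpha_j^\top\Psi_p+\rho^{D_j-1}p^{-D_j}\beta_j^\top$, where $\Psi_p$ is the product of the contractions $I-(1-\rho/p)\omega_k\omega_k^\top$ for $k\le2D_j$. Since $|\det\Psi_p|=(\rho/|p|)^{2D_j}\ge e^{-3g}$, at least $r=\lceil m/2\rceil$ singular values of $\Psi_p$ are at least $e^{-6g/m}=e^{-672J}$.

Draw $\alpha_j$ from the complex Gaussian law with covariance $I/m$, and let $\delta=1/(12N_j)$. If $\|h_p\|\le e^{-672J}\sqrt\delta$, then a fixed $r$-dimensional projection of $\alpha_j$ lies in a fixed ball of radius $\sqrt\delta$. Bounding the density by its maximum, this has probability at most $(m\delta)^r/r!\le2e\delta$. The union over the $N_j$ poles has probability below $1/2$, and $\|\alpha_j\|>2$ has probability at most $1/4$. So a suitable $\alpha_j$ exists. ∎

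We now describe how inputs excite the blocks. Given $u_0,\dots,u_{T-1}$, extended by zero, define
$$a_j=\max_{t<D_j/2}\|u_t\|\quad(j\ge1),\qquad F_j(p)=\sum_{t<D_j}p^{D_j-1-t}\beta_j^\top u_t\quad(1\le j\le J).$$
We say that block $j$ is *hit* if $|F_j(p)|\ge e^{g/4}a_j$ at one of its poles.

**Lemma 3.3.** Fix $u_t$ for $t<D_j$, and suppose that $|\beta_j^\top u_t|=a_j$ for some $t<D_j/2$. If $\theta_j$ is uniform on $\Theta$, then block $j$ is hit with probability at least $1/400$.

*Proof.* Let $p_0$ maximize $|F_j|$ on the circle $|p|=e^{1/N_j}$. Cauchy's estimate gives $|F_j(p_0)|\ge e^{g/2}a_j$. By Lemma A.1, $|F_j(p_0e^{i\zeta/N_j})|\ge e^{g/4}a_j$ for a set of $\zeta\in[-1,1]$ of measure at least $1/25$. This point is a pole when $\theta_j\equiv N_j\arg p_0+\zeta \pmod{2\pi}$. The complement of $\Theta$ has measure below $1/50$, so the probability is at least $1/(100\pi)$. ∎

Let $\tilde s^p_t$ denote the response of $s^p$ to the inputs alone, with zero initial state and no noise. Call the inputs *blocked* if, in this response, $\alpha_j^\top v^{2D_j}_t=0$ for all $1\le j\le J$ and $t<2D_j$. The main result of this section says that each hit forces the inputs to grow by a further factor.

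**Proposition 3.4.** Suppose that the inputs are blocked and that $S$ blocks are hit. Suppose also that, for some $b>0$,

- (i) $\sum_{t<T}e^{-t-1}\|u_t\|\ge b$, and
- (ii) $|p^{2D_j-T}\tilde s^p_T|\le b$ for every pole $p$ of every block $j\ge1$.

Then $\max_{t<T}\|u_t\|\ge b\,e^{gS/24}$.

*Proof.* Let $S_j$ count the hits among blocks of index less than $j$. Call $j\ge1$ *good* if $a_j\ge b\,e^{gS_j/24}$. It suffices to find a good index larger than $J$.

Since $\sum_te^{-t/2-1}<1$, condition (i) gives a time $t$ with $\|u_t\|\ge be^{t/2}$. Let $j\ge1$ be the least index with $t<D_j/2$. Then $t\ge g(j-1)$, so $j$ is good.

Now let $j\le J$ be good. If block $j$ is not hit, then $j+1$ is good. If it is hit at the pole $p$, then blocking gives
$$|\tilde s^p_{2D_j}|=\rho^{D_j-1}|F_j(p)|\ge e^{3g/16}a_j .\tag{3.2}$$
We claim that some $t<T$ satisfies
$$\|u_t\|>a_j\exp\big(\max\{t,2D_j\}/(16N_j)\big).\tag{3.3}$$
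By (3.1), $|y^j_t|\le75N_J\max_{k\le t}\|u_k\|$. If the claim fails, then solving backwards from time $T$ and using (ii),
$$|\tilde s^p_{2D_j}|\le b+75N_Ja_je^{g/8}\sum_{k\ge0}e^{-(k+1)/N_j+k/(16N_j)}\le(1+150\cdot4^J)\,e^{g/8}a_j .$$
This contradicts (3.2), because $e^{g/16}\ge e^{7J}>1+150\cdot4^J$.

Take $t$ as in (3.3), and let $j'$ be the least index with $t<D_{j'}/2$. Then $j'>j$ and $t\ge g2^{j'-2}$. The exponent in (3.3) is therefore at least $g\max\{2^{j'-j-2},2\}/16\ge g(j'-j)/24$, so $j'$ is good. Iterating gives a good index beyond $J$. ∎

## 4 Learning to Stabilize

We now consider the unknown system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
A controller chooses $u_t$ after observing $x_0,\dots,x_t$. Unless stated otherwise, it is told $n$, $m$ and $\kappa$. We begin with bounded disturbances and then turn to Gaussian noise.

### 4.1 Bounded disturbances

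In this subsection, $\|x_0\|\le1$ and $\|w_t\|\le1$. The disturbances are otherwise arbitrary. The next two theorems are our main result.

**Theorem 4.1.** There is a deterministic controller such that, for every $(A,B)\in\mathcal S(m,\kappa)$,
$$\sup_t\max\{\|x_t\|,\|u_t\|\}\le\exp(Cm\log^2\kappa).$$
After at most $Cm\kappa\log\kappa$ steps and $n\cdot\mathrm{poly}(m,\kappa)$ arithmetic operations, it switches permanently to a gain $K$ with $\|K\|\le\kappa$ and $\sum_t\|(A+BK)^t\|\le\kappa^C$. Moreover, $\|x_t\|\le\kappa^C$ for all $t\ge m\kappa^C$.

**Theorem 4.2.** There is a universal $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$ and $m\ge1$. For every deterministic controller there are a system in $\mathcal S(m,\kappa)$ with $n\le m^2\kappa$ and a unit initial state such that, with $w_t\equiv0$,
$$\max_{t\le m\kappa}\|x_t\|\ge\exp(c\,m\log^2\kappa).$$

For comparison, a controller that knows the system in Theorem 4.2 pays a total cost of at most $\kappa$. We also note that Theorem 4.1 finds a stabilizing gain from far fewer than $n$ observations when $n$ is large, so the learner cannot be identifying $A$.

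The proof of Theorem 4.1 needs an experiment that supplies the matrices for Theorem 2.2. Suppose the current state has norm at most $\xi$, where $\xi\ge1$. Run $m$ consecutive episodes of length $h+1$ under $u=Kx$. At the first step of episode $i$, add $\xi R^i$ to the $i$-th input. Let column $i$ of $M_k$ be the state reached after $k+1$ steps of episode $i$, divided by $\xi R^i$.

**Lemma 4.3.** Suppose that $\|K\|\le\kappa$ and that $L=A+BK$ satisfies $\|L^t\|\le\Lambda$ for $t\le h+1$, where $\Lambda\ge\kappa$ and $h\le H$. Let $R=8\Lambda^2H/\varepsilon$. Then $\|M_k-L^kB\|\le\varepsilon$ for $0\le k\le h$, and all states and inputs in the experiment have norm at most $\xi R^{m+1}$.

*Proof.* Let column $i$ of $Y$ be the initial state of episode $i$, divided by $\xi R^i$. Then
$$M_k=L^kB+L^{k+1}Y+Z_k,$$
where $Z_k$ collects the disturbances. Column $i$ of $Z_k$ has norm at most $2H\Lambda R^{-i}$, so $\|Z_k\|\le4H\Lambda/R\le1$.

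The first column of $Y$ has norm at most $1/R$, and its other columns are the first $m-1$ columns of $M_h/R$. Hence
$$\|Y\|\le\frac{1+\|M_h\|}R\le\frac{2+\Lambda\kappa+\Lambda\|Y\|}R,$$
which gives $\|Y\|\le4\Lambda\kappa/R$. Therefore $\|M_k-L^kB\|\le(4\Lambda^2\kappa+4H\Lambda)/R\le\varepsilon$. The states are then bounded by $\xi R^m(\Lambda\kappa+1)$, and the inputs by $3\xi R^m\Lambda\kappa^2$. Both are at most $\xi R^{m+1}$. ∎

*Proof of Theorem 4.1.* Let $\mu_j=2^j/(2\kappa)$, and define $\gamma_j$ and $h_j$ by (2.3). Note that $\gamma_0=1$. Let $J$ be the least index with $\gamma_J\le1/\kappa$, so that $J\le C\log\kappa$. We construct gains $K_J,K_{J-1},\dots,K_0$ satisfying
$$\|K_j\|\le\kappa,\qquad\|(A+BK_j)^t\|\le\Gamma\gamma_j^{-t}\quad(t\ge0).\tag{4.1}$$
We may take $K_J=0$.

For $j<J$ we have $e^{\mu_j}\le e^{1/4}\kappa$ and $\gamma_{j+1}^{-1}\le e^{2\mu_j}$. Thus, for $t\le h_j+1$,
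$$\|(A+BK_{j+1})^t\|\le\Gamma\varepsilon^{-2}e^{4\mu_j}\le3\kappa^4\Gamma\varepsilon^{-2}=:\Lambda .$$
Run the experiment of Lemma 4.3 with gain $K_{j+1}$ and horizon $h_j$. Then apply Theorem 2.2 with rate $\mu_j$ to obtain $K_j$, which satisfies (4.1).

The numbers $\Lambda$ and $R$ are the same in every stage, and both are at most $\kappa^C$. We start with $\xi=1$ and multiply $\xi$ by $R^{m+1}$ after each stage. All states and inputs during learning are thus bounded by $R^{(m+1)J}\le\exp(Cm\log^2\kappa)$. The number of steps is $m\sum_j(h_j+1)\le Cm\kappa\log\kappa$. Each least-squares problem reduces to linear systems of size $\mathrm{poly}(m,\kappa)$, which can be formed in time linear in $n$.

Finally, Theorem 2.2 with $\gamma_0=1$ gives $\sum_t\|L^t\|\le\Gamma$ for $L=A+BK_0$. The matrix $\sum_t(L^t)^\top L^t$ lies between $I$ and $\Gamma^2I$, so $\|L^t\|\le\Gamma e^{-t/(2\Gamma^2)}$. The remaining claims follow. ∎

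*Proof of Theorem 4.2.* Use the system of Section 3 with $\eta=1$. The state of block $0$ starts at $1$, and all other coordinates start at zero. We simulate the controller and fix each parameter before it first affects the state.

- After seeing $u_t$, choose $\omega_{t+1}$ parallel to $v^t_t$, or arbitrarily if $v^t_t=0$. By induction, $f^k_t=0$ and $v^k_t=0$ for $t<k$, whatever the later choices are. In particular, the inputs are blocked.
- Block $j\ge1$ is at rest up to time $D_j$. At that time, choose $\beta_j$ parallel to an input attaining $a_j$. Then use Lemma 3.3 to choose $\theta_j$ so that the block is hit.
- At time $2D_j$, choose $\alpha_j$ by Lemma 3.2.

The result is a single time-invariant system, which lies in $\mathcal S(m,e^{CJ})$ by Proposition 3.1. The controller is deterministic, so on this system it reproduces the simulated trajectory.

If $\|x_T\|\le e^{gJ}$, then Proposition 3.4 applies with $b=1/2$. Indeed, (ii) holds because $\tilde s^p=s^p$ and $|p|^{2D_j-T}\le e^{-2gJ}$ for $j\ge1$. Condition (i) holds because the pole of block $0$ satisfies
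$$\Big|1+\sum_{t<T}p^{-t-1}y^0_t\Big|=|p^{-T}s^p_T|\le\frac12 .$$
All $J$ blocks are hit, and $\|x_{t+1}\|\ge\|q^1_{t+1}\|=\|u_t\|$. So whether or not $\|x_T\|\le e^{gJ}$,
$$\max_{t\le T}\|x_t\|\ge\tfrac12e^{gJ/24}\ge e^{3mJ^2}.$$
Taking $J=\lfloor(\log\kappa)/C\rfloor$ for a large $C$ also ensures $n\le m^2\kappa$ and $T\le m\kappa$. ∎

The bound on the peak does not require knowledge of $\kappa$.

**Corollary 4.4.** There is a deterministic controller that is not told $\kappa$ and keeps $\|x_t\|,\|u_t\|\le\exp(Cm\log^2\kappa)$ on $\mathcal S(m,\kappa)$, for all $\kappa\ge2$ simultaneously.

*Proof.* Let $\Pi(k)$ be the bound of Theorem 4.1 for the parameter $k$. Run that controller with guesses $k=2,4,16,\dots$, each the square of the last, starting each run from $\xi=\max\{1,\|x\|\}$. Abandon a guess when a computed gain has norm above $k$ or the state exceeds $\xi\Pi(k)$.

No guess $k\ge\kappa$ is abandoned, so every guess is at most $\kappa^2$. An abandoned guess uses inputs of norm at most $(k+1)\xi\Pi(k)$, and hence multiplies $\xi$ by at most $4\kappa^2\Pi(k)$. The logarithms of these factors sum to $O(m\log^2\kappa)$. ∎

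Because Theorem 4.1 is dimension-free, it also covers partial observation.

**Corollary 4.5.** Suppose that the controller observes only $y_t=C_yx_t+v_t$, with $\|v_t\|\le1$. Suppose that $(A,B)\in\mathcal S(m,\kappa)$ and $(A^\top,C_y^\top)\in\mathcal S(m',\kappa)$, where the number of outputs $m'$ is arbitrary. Then a deterministic controller keeps $\|x_t\|,\|u_t\|\le\exp(Cm\log^2\kappa)$.

*Proof.* We use the standard predictor form. By (2.2) there is a matrix $F$ with $\|F\|\le\sqrt\kappa$ such that $M=A+FC_y$ satisfies $\|M^t\|\le\sqrt\kappa e^{-t/(2\kappa)}$. Put $r=e^{-1/(4\kappa)}$ and
$$\zeta_t=\big(r^i(y_{t-1-i},u_{t-1-i})\big)_{i\ge0}\in\ell_2,\qquad\mathcal T\zeta=\sum_{i\ge0}r^{-i}M^i[-F,\,B]\,\zeta^{(i)},$$
with signals set to zero at negative times. Since $x_{t+1}=Mx_t-Fy_t+Bu_t+w_t+Fv_t$, we have $\|\mathcal T\|\le\kappa^C$ and $\|x_t-\mathcal T\zeta_t\|\le\kappa^C$.

The observed sequence $\zeta_t$ therefore obeys $\zeta_{t+1}=((C_y\mathcal T\zeta_t,u_t),\,r\zeta_t)$, up to a disturbance of norm $\kappa^C$. Without that disturbance, $\hat x=\mathcal T\zeta$ obeys $\hat x_{t+1}=A\hat x_t+Bu_t$ from any $\zeta_0$. So the feedback $u=K_\star\mathcal T\zeta$ has cost at most $\kappa^C\|\zeta_0\|^2$, and the system for $\zeta$ lies in $\mathcal S(m,\kappa^C)$. Apply Theorem 4.1 to it after rescaling the noise. ∎

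### 4.2 Linear Quadratic Regulator

We now take $x_0=0$, independent noise $w_t\sim\mathcal N(0,I)$, and the stage cost $\|x_t\|^2+\|u_t\|^2$. The optimal average cost is $\operatorname{Tr}P_\star\in[n,\kappa n]$.

**Theorem 4.6.**

(a) For every $\delta\in(0,1)$ there is a controller with the following guarantee on $\mathcal S(m,\kappa)$. With probability at least $1-\delta$, it finds a gain as in Theorem 4.1 and returns the state to norm $\kappa^C\sqrt{n+\log(m/\delta)}$, at a total cost of at most
$$\big(n+\log(1/\delta)\big)\exp(Cm\log^2\kappa).$$

(b) Let $\kappa$ exceed a universal constant. For every controller, randomized or not, there is a system in $\mathcal S(m,\kappa)$ with $n\le m+\kappa$ such that, with probability at least $1/2$,
$$\max_{t\le m+\kappa}\|x_t\|\ge\exp\big(c\,(m+\log\kappa)\log\kappa\big).$$

Part (a) supplies the stabilizing gain assumed in [1, 2, 4, 5], at a one-time cost linear in $n$. Part (b) with $m=1$ rules out any regret bound polynomial in $n$, $\kappa$ and the horizon for a learner that is not given such a gain.

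*Proof.* For (a), the first $T_0=\lceil m\kappa^C\rceil$ disturbances have norm at most $\sqrt n+\sqrt{2\log(T_0/\delta)}$ with probability $1-\delta$. Rescale by this number and apply Theorem 4.1.

For (b), it suffices to prove the bounds $\exp(c\log^2\kappa)$ and, for $m\ge2$, $\kappa^{cm}$. In each case we draw the system at random and obtain a fixed system by averaging.

*The bound $\exp(c\log^2\kappa)$.* By padding $B$ with zero columns, we may assume $m=1$. Use the system of Section 3 without the filter, with $\alpha_j=0$, $\beta_j=1$, $\eta=e^{-4g}$, and independent uniform phases $\theta_1,\dots,\theta_J\in\Theta$. Every pole has gain at least $e^{-448J}$, so Proposition 3.1 applies. All input sequences are blocked.

The noise now excites the blocks and could reveal their phases. To prevent this, append $d$ coordinates of pure noise to each block $j\ge1$, and rotate the enlarged block by an independent Haar orthogonal matrix $V_j$. This changes neither the law of the noise nor the bound of Proposition 3.1.

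Let $\nu^p_t=s^p_t-\tilde s^p_t$ be the part of $s^p_t$ driven by noise. The noise in each cell of the delay line has variance at most $17N_J$. By the triangle inequality in $L^2$,
$$\mathbb E|p^{-t}\nu^p_t|^2\le36N_J^3.\tag{4.2}$$

The observed states of block $j$ at times $1,\dots,D_j$ form the matrix $O_j=V_j\binom{Z_j}{W_j}$. Here $W_j$ is an independent $d\times D_j$ standard Gaussian matrix, and $Z_j$ consists of the values $\nu^p_t$, since no input has arrived yet. By (4.2), $\mathbb E\|Z_j\|_F^2\le e^{CJ}$. Choose $d=\lceil e^{C'J}\rceil$ with $C'$ large. By Lemma B.1, replacing $Z_j$ by zero changes the joint law of $O_j$, $\theta_j$ and all randomness outside block $j$ by at most $e^{-J}$ in total variation.

The inputs before time $D_j$ are functions of $O_j$ and the randomness outside block $j$. After the replacement, $\theta_j$ is therefore independent of these inputs and of $\theta_1,\dots,\theta_{j-1}$, which together determine the earlier hits. Let $I_j$ indicate that block $j$ is hit, and put $z_j=\mathbb E\,2^{-(I_1+\dots+I_j)}$. Lemma 3.3 gives
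$$z_j\le(1-1/800)\,z_{j-1}+2e^{-J}.$$
By Markov's inequality, the number of hits satisfies $S\ge J/1000$ with probability tending to one as $J\to\infty$, uniformly over controllers.

The following events also have probability tending to one.

- Every pole satisfies $|p^{-T}\nu^p_T|\le e^{g/2}$. This follows from (4.2).
- The pole of block $0$ satisfies $|p^{-T}\nu^p_T|\ge2e^{-g}$. Indeed, this variable has a bounded density.
- The noise entering $q^1$ is at most $e^g$ in absolute value up to time $T$.

Suppose that these events hold and that $\|x_T\|\le e^{gJ}$. For block $0$ we get $|p^{-T}\tilde s^p_T|\ge e^{-g}$, which gives condition (i) of Proposition 3.4 with $b=e^{3g}$. For $j\ge1$ we get $|p^{2D_j-T}\tilde s^p_T|\le1+e^{5g/2}\le b$, which is condition (ii). Hence some $|u_t|\ge e^{3g+gS/24}$, and then $\|x_{t+1}\|\ge e^{gS/24}$.

Thus $\max_{t\le T}\|x_t\|\ge e^{cJ^2}$ with probability tending to one. Take $J=\lfloor(\log\kappa)/C\rfloor$, with $C$ large enough that the system lies in $\mathcal S(1,\kappa)$ and $n,T\le\kappa$.

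*The bound $\kappa^{cm}$.* This is the argument of [6]. Let $n=m\ge2$, $B=I$ and $A=\kappa^{1/4}m^{-1/2}G$, where $G$ has independent standard Gaussian entries. The input $u=-Ax$ shows that $\|P_\star\|\le1+\|A\|^2$. So for large $\kappa$ the system lies in $\mathcal S(m,\kappa)$ with probability at least $0.9$.

Let $d_t$ be the distance from $x_t$ to the span of the earlier states. Condition on the past and on $w_t$. Then $x_{t+1}$ is a known vector plus $d_t\kappa^{1/4}m^{-1/2}$ times a fresh standard Gaussian vector. For $t\le m/2$, the orthogonal complement of $x_1,\dots,x_t$ has dimension at least $m/2$.

A Gaussian vector $\chi$ with identity covariance and arbitrary mean, in dimension $r\ge m/2$, satisfies $\mathbb P\{\|\chi\|\le s\sqrt m\}\le(Cs)^r$ by the density bound. Hence $\mathbb E(\|\chi\|/\sqrt m)^{-1/2}\le C$. With $k=\lfloor m/2\rfloor$, it follows that $\mathbb E\,d_{k+1}^{-1/2}\le C(C\kappa^{-1/8})^k$. For large $\kappa$, Markov's inequality gives $\|x_{k+1}\|\ge\kappa^{k/8}$ with probability at least $0.9$. ∎

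## 5 Conclusion

We determined the worst-case price of controlling an unknown linear system, up to a constant in the exponent. The price is exponential in the number of inputs and quasi-polynomial in the optimal cost, and it is bounded independently of the number of states. A stabilizing initial controller therefore changes the complexity of LQR from superpolynomial to polynomial, even for a single input. Three questions remain.

**Randomization.** For randomized controllers, we have only placed the exponent between $m\log\kappa+\log^2\kappa$ and $m\log^2\kappa$. The filter in Theorem 4.2 is fitted to the controller's inputs, so random probing may do better when $m$ is large.

**Constants.** Our exponents are large, and the controller is not intended for use as stated. It would be useful to know whether a standard adaptive controller attains the same order.

**Structured systems.** The lower bounds rely on long delays between the inputs and the unstable modes. Which structural assumptions, such as minimum phase, bring the price down to a polynomial?

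## Appendix A: A Remez-Type Inequality

**Lemma A.1.** Let $F$ be a polynomial of degree at most $gN$, and let $p_0$ maximize $|F|$ on a circle centered at the origin. Then the set
$$E=\{\zeta\in[-1,1]:|F(p_0e^{i\zeta/N})|\ge e^{-g/4}|F(p_0)|\}$$
has measure at least $1/25$.

*Proof.* Assume $F\not\equiv0$, and put $\psi(\zeta)=g^{-1}\log|F(p_0e^{i\zeta/N})/F(p_0)|$. This function is subharmonic on $\mathbb C$, with $\psi(0)=0$. The maximum principle, applied inside and outside the circle, gives $\psi(\zeta)\le|\operatorname{Im}\zeta|$. In each half-plane, $\psi-|\operatorname{Im}\zeta|$ is thus subharmonic and nonpositive, so it is at most the Poisson integral of its boundary values.

Suppose that $|E|<1/25$, and take $\zeta$ with $|\zeta|=1/10$ and $|\operatorname{Im}\zeta|\ge1/20$. The Poisson kernel at $\zeta$ gives mass at most $2/(9\pi)$ to the complement of $[-1,1]$, and at most $4/(5\pi)$ to $E$. So $[-1,1]\setminus E$ has mass at least $2/3$, and $\psi(\zeta)\le|\operatorname{Im}\zeta|-1/6$.

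These points make up two thirds of the circle $|\zeta|=1/10$. The mean of $\psi$ on that circle is therefore at most $1/10-1/9<0$, contradicting $\psi(0)=0$. ∎

## Appendix B: A Gaussian Masking Lemma

**Lemma B.1.** Let $W$ be a $d\times D$ standard Gaussian matrix with $d\ge D+4$. Let $V$ be an independent Haar orthogonal matrix of order $k+d$. For every fixed $Z\in\mathbb R^{k\times D}$, the laws of $V\binom ZW$ and $V\binom 0W$ differ in total variation by at most
$$\frac{\|Z\|_F^2}4\sqrt{\frac{D(D+2)}{d-D-3}} .$$

*Proof.* In both cases, the matrix is uniformly distributed given its Gram matrix. It therefore suffices to compare $\Sigma=W^\top W$ with $\Sigma+Z^\top Z$.

The density of $\Sigma$ is proportional to $(\det\Sigma)^{(d-D-1)/2}e^{-\operatorname{Tr}\Sigma/2}$ on the positive definite cone, and it is continuously differentiable when extended by zero. Its logarithmic gradient is $\frac12((d-D-1)\Sigma^{-1}-I)$. Integrating along the shift bounds the distance by
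$$\tfrac14\|Z^\top Z\|_F\,\mathbb E\|(d-D-1)\Sigma^{-1}-I\|_F .$$
The inverse Wishart moments [21] are
$$\mathbb E\,\Sigma^{-1}=\frac{I}{d-D-1},\qquad\mathbb E\,\Sigma^{-2}=\frac{(d-1)\,I}{(d-D)(d-D-1)(d-D-3)} .$$
They give $\mathbb E\|(d-D-1)\Sigma^{-1}-I\|_F^2\le D(D+2)/(d-D-3)$, and the claim follows from the Cauchy–Schwarz inequality. ∎
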